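# Testing Equal Slopes at the Parametric Rate in Functional Linear Quantile Regression When Quantiles Do Not Cross at Nonnegative Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hypothesis that the slope function in functional linear quantile regression is the same at several quantile levels. The covariate may have infinite rank and is measured with noise at $m$ random points for each of $n$ subjects. We assume that the model holds between the extreme levels and that its quantiles do not cross at any nonnegative curve. Noncrossing is automatic when the support of the covariate contains all nonnegative continuous functions. For Hölder slopes of order above $1/2$, and under conditions on the conditional density, the tails and one scalar summary of the curve, we construct a test with a standard normal null limit that detects $L^1$ differences of order $n^{-1/2}$ between interior levels. No eigenvalue condition is needed. It suffices that $m$ be of order $\log n$ for bounded curves, a power of $\log n$ under exponential tails, and $n^{o(1)}$ for log-Gaussian curves. For bounded curves the minimax separation is $n^{-1/2}+e^{-\Theta(m)}$, so order $\log n$ is also necessary. Differences confined to the ends of the range of levels are harder to detect: with a Lipschitz conditional density, the critical order of $m$ is $n^{1/2}$, up to arbitrarily small powers.

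## 1. Introduction

Many covariates in current applications are curves, and many of these curves are nonnegative. Hourly counts, concentrations and activity profiles are examples. Functional linear quantile regression relates such a curve to each quantile of a scalar response through a slope function that may change with the quantile level. Whether it does change matters in practice, because a common slope can be estimated by pooling levels.

The model goes back to Cardot et al. [3]. Kato [7] obtained optimal estimation rates, and Sang et al. [15] derived confidence bands for fully observed curves. For vector covariates, equality of slopes is tested by the method of Koenker and Bassett [8]. Li et al. [12] carried that test over to curves and applied it to hourly bike rentals. Their root-$n$ theory requires a covariance of finite rank and more than $n^{5/4}$ measurements per curve. They leave the removal of the first condition open, and they treat sparse designs by simulation.

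Both restrictions look hard to avoid at the parametric rate. With infinite rank, recovering the slope is ill posed, and optimal tests have nonparametric separation rates even in mean regression [5]. Mean regression can be handled at any sampling frequency [21], because two measurements give an unbiased estimate of the squared loss. That argument does not extend to the quantile loss, for which corrections typically use a model for the measurement errors or replicated curves [14, 20].

We show that both restrictions can be removed when the quantiles do not cross at nonnegative curves. The slope must then be nondecreasing in the level at every time point, which has two consequences. First, a difference of slopes is a nonnegative function, so one well-posed linear functional controls its $L^1$ norm. Second, equality at two levels forces equality at all levels between them. The quantile loss can therefore be smoothed with a *fixed* bandwidth at no cost in bias under the null hypothesis. A suitably smoothed loss can be estimated from $m$ noisy measurements with exponentially small bias.

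Under the conditions of Section 3.1, this leads to three results.

- Theorem 1 gives a test of asymptotically exact size with power uniformly against $L^1$ differences of order $n^{-1/2}$ between interior levels. It allows infinite rank and needs only order $\log n$ measurements for bounded curves.
- Theorem 2 extends the root-$n$ power to the extreme levels when the conditional density is Lipschitz and $m\ge n^{1/2+\iota}$ for some $\iota>0$.
- Theorem 3 shows that the rate $n^{-1/2}$, the order $\log n$ and the exponent $1/2$ cannot be improved. Without monotonicity, no separation smaller than order $1/\log n$ is attainable, however densely the curves are observed.

Several ingredients have earlier sources. The link between noncrossing and monotone coefficients is familiar for vector covariates [2, 9]. Linear contrasts for alternatives in a cone appear in [1], and our condition on the summary is a functional version of the conditions under which sign constraints regularize least squares [13, 17]. We also use convolution smoothing [4], one-step estimation with sample splitting [16], Taylor expansions built from independent replicates [10], cutoff functions whose smoothness grows with the required accuracy [6], and moment matching [11].

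Section 2 describes the model and the tests, Section 3 states the results, and Section 4 contains the proofs. The paper is theoretical and includes no numerical study.

## 2. Methodology

### 2.1. Statistical framework

For subject $i\le n$ we observe $Y_i$ and $(t_{ij},W_{ij})_{j\le m}$, where $W_{ij}=X_i(t_{ij})+e_{ij}$. We drop the index $i$ when possible. Write $\langle b,x\rangle=\int_0^1b(t)x(t)\,dt$. Given levels $0<\tau_1<\dots<\tau_L<1$, we assume that almost surely the conditional quantiles of $Y$ satisfy
$$
Q(\tau\mid X)=\beta_0(\tau)+\langle\beta(\cdot,\tau),X\rangle,\qquad \tau\in\mathcal I=[\tau_1,\tau_L]. \tag{1}
$$
The hypothesis of [12] is
$$
H_0:\ \beta(\cdot,\tau_1)=\dots=\beta(\cdot,\tau_L).
$$
Departures from it are measured by
$$
D(u)=\|\beta(\cdot,\tau_L-u)-\beta(\cdot,\tau_1+u)\|_{L^1},\qquad 0\le u<(\tau_L-\tau_1)/2 .
$$

**Proposition 1.** *Let $X$ be a random element of $C[0,1]$ with $\mathrm E\|X\|_\infty^2<\infty$ whose support contains every nonnegative continuous function. Let (1) hold with continuous slopes. Then:*

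*(i) $\beta(t,\cdot)$ is nondecreasing on $\mathcal I$ for every $t$.*

*(ii) Some bounded function $a$ satisfies $\min_t\mathrm{Cov}\{\langle a,X\rangle,X(t)\}>0$. If the covariance function of $X$ is nonnegative, one may take $a\equiv1$.*

The proposition applies, for example, to the exponential or the square of a stationary Ornstein–Uhlenbeck process. Put
$$
S=\langle a,X\rangle,\qquad \Lambda(\tau)=\mathrm{Cov}\{S,Q(\tau\mid X)\}.
$$
Under (i) and (ii), for $\tau<\tau'$,
$$
\Lambda(\tau')-\Lambda(\tau)\ \ge\ \|\beta(\cdot,\tau')-\beta(\cdot,\tau)\|_{L^1}\,\min_t\mathrm{Cov}\{S,X(t)\}. \tag{2}
$$
It is thus enough to test whether the scalar function $\Lambda$ is constant. This differs from regressing $Y$ on a single summary, a method examined numerically in [12], because $\Lambda$ involves the quantile given the whole curve.

### 2.2. Estimation procedure

Fix $A\ge1$, $s\in(1/2,1]$ and a margin $\epsilon\in(0,(\tau_L-\tau_1)/2)$. Let $\mathcal B$ be the set of functions $b$ with $\|b\|_\infty\le A$ and $|b(t)-b(t')|\le A|t-t'|^s$. Let $\Theta=[-2A,2A]\times\mathcal B$, and write $\|\theta\|=|b_0|+\|b\|_\infty$ for $\theta=(b_0,b)$. The true residual, and its estimate from a set $J$ of measurements, are
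$$
R(\theta)=Y-b_0-\langle b,X\rangle,\qquad R_J(\theta)=Y-b_0-\frac1{|J|}\sum_{j\in J}b(t_j)W_j .
$$

Set $\gamma=\epsilon/4$, $h=\gamma/(8A)$ and $k=\lceil2\log_2n\rceil$. Let $w_0$ be a fixed $C^\infty$ probability density supported in $[-h/2,h/2]$, and let $p_k$ be the density proportional to $(1-4u^2/h^2)_+^k$. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, define
$$
w=w_0*p_k,\qquad \psi(u)=\int_{-\infty}^uw,\qquad \ell_\tau=\rho_\tau*w .
$$
Thus $\ell_\tau'=\psi-1+\tau$ and $\ell_\tau''=w$.

Divide the measurements of each subject into three parts of size at least $\lfloor m/3\rfloor$. Let $\widehat S$ be the average of $a(t_j)W_j$ over the first part. Call the second part $J_0$ and write $R_0=R_{J_0}$. For each $l\le k$, choose disjoint subsets $J_{l1},\dots,J_{ll}$ of the third part, each of size $\lfloor m/(3l)\rfloor$. For $g\in\{\ell_\tau,\psi,w\}$, estimate $g\{R(\theta)\}$ by
$$
\widehat g(\theta)=\sum_{l=0}^k\frac{g^{(l)}\{R_0(\theta)\}}{l!}\prod_{j=1}^l\{R_{J_{lj}}(\theta)-R_0(\theta)\}. \tag{3}
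$$

On the first $\lfloor n/2\rfloor$ subjects, let $\widetilde\theta_\tau$ minimize the sum of $\rho_\tau\{R_0(\theta)\}$ over $\Theta$, and let $\widehat\theta_\tau$ minimize the sum of $\widehat\ell_\tau(\theta)$. On the other $n_2$ subjects, form the fitted, one-step and corrected values
$$
\begin{aligned}
Z^{\rm f}(\tau)&=Y-R_0(\widetilde\theta_\tau),\\
Z^{\rm o}(\tau)&=Z^{\rm f}(\tau)+[\tau-I\{R_0(\widetilde\theta_\tau)\le0\}]/\widetilde\nu_\tau,\\
Z^{\rm c}(\tau)&=Y-R_0(\widehat\theta_\tau)+\{\widehat\psi(\widehat\theta_\tau)-1+\tau\}/\widehat\nu_\tau .
\end{aligned}
$$
Here $\widetilde\nu_\tau$ and $\widehat\nu_\tau$ are the averages over these subjects of $\tfrac12n^{1/4}I\{|R_0(\widetilde\theta_\tau)|\le n^{-1/4}\}$ and $\widehat w(\widehat\theta_\tau)$. Ratios with zero denominator are set to zero.

For each superscript and $v\in\{0,1,2,3\}$, let $\widehat\lambda_v$ be the sample covariance of $\widehat S$ and $Z(\tau_L-v\gamma)-Z(\tau_1+v\gamma)$. Let $T_v$ be $\sqrt{n_2}$ times their sample correlation. Put $\bar m=\min(m,n^{1/4})$ and $\omega=(k\bar m)^{-1/4}$, and let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$. The *interior test* rejects when
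$$
\widehat\lambda_1^{\rm f}>\omega\quad\text{or}\quad\widehat\lambda_2^{\rm c}>\omega^2\quad\text{or}\quad T_3^{\rm c}>z_\alpha . \tag{4}
$$
The *endpoint test* rejects when
$$
\widehat\lambda_0^{\rm f}>n^{-1/5}\quad\text{or}\quad T_0^{\rm o}>z_\alpha . \tag{5}
$$
In each test the last rule determines the size. The other rules catch alternatives too large to be linearized.

## 3. Theoretical properties

### 3.1. Assumptions

Fix a sequence $B_n\ge2$ with $B_n=n^{o(1)}$. Let $\mathcal P$ be the class of laws satisfying (1) and the following conditions.

- **A1.** The subjects are i.i.d. The $t_j$ are i.i.d. uniform on $[0,1]$, and the $e_j$ are i.i.d. with $\mathrm E\exp(ue_j)\le\exp(A^2u^2/2)$ for all $u$. These two sequences and $(X,Y)$ are independent.
- **A2.** $|\beta_0(\tau)|\le A$ and $\beta(\cdot,\tau)\in\mathcal B$ for $\tau\in\mathcal I$.
- **A3.** $Y$ has a conditional density $f(y\mid X)\le A$. It is at least $1/\{A(1+\|X\|_\infty)\}$ on $[Q(\tau_1\mid X),Q(\tau_L\mid X)]$.
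- **A4.** $\mathrm E\|X\|_\infty^4\le A$ and $P(\|X\|_\infty>B_n)\le n^{-2}$.
- **A5.** $\beta(t,\cdot)$ is nondecreasing on $\mathcal I$ for every $t$.
- **A6.** The weight used in $S$ satisfies $\|a\|_\infty\le A$ and $\mathrm{Cov}\{S,X(t)\}\ge1/A$ for all $t$.

Let $\mathcal P'\subset\mathcal P$ be the subclass that also satisfies

- **A7.** $|f(y\mid X)-f(y'\mid X)|\le A|y-y'|$ for all $y,y'$.

No rank, eigenvalue decay, eigenvalue spacing or path smoothness is assumed. The law of the measurement error is unknown. A Lipschitz design density $g$ bounded away from zero may also be unknown: replace $dt$ by $g(t)\,dt$ and $\beta$ by $\beta/g$ throughout.

A5 is the only consequence of noncrossing that we use. It is automatic in the setting of Proposition 1. For bounded curves it is a real restriction, and it is not assumed in [12]. Under A5, $H_0$ is equivalent to $D(0)=0$.

The lower bound in A3 must be allowed to decay, since the conditional spread grows with the curve under the alternative. A typical member of $\mathcal P'$ is
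$$
Y=\langle b,X\rangle+(1+\langle b_1,X\rangle)\zeta,
$$
with $X\ge0$, $b_1\ge0$ and $\zeta\sim N(0,1)$ independent of $X$. In such location-scale models $D(\epsilon)$ is a fixed multiple of $D(0)$.

### 3.2. Asymptotic distribution and power

**Theorem 1.** *There is a constant $C_*$, depending only on $A,s,\tau_1,\tau_L,\epsilon$ and $w_0$, such that the following holds if $m\ge B_n^{C_*}\log n$.*

*(i) Uniformly over the laws in $\mathcal P$ that satisfy $H_0$, $T_3^{\rm c}\to N(0,1)$ in distribution, and the rejection probability of (4) tends to $\alpha$.*

*(ii) For every $\alpha'>0$ there is a constant $M$ such that*
$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P:\ D(\epsilon)\ge Mn^{-1/2}}P\{(4)\text{ rejects}\}\ \ge\ 1-\alpha' .
$$

For bounded curves $B_n$ is constant, and the requirement is $m\ge C\log n$. If $\|X\|_\infty$ has an exponential tail, a power of $\log n$ suffices. For the exponential of a continuous Gaussian process, $m\ge\exp(C\sqrt{\log n})$ suffices. The conclusions are uniform in $a$, so $a$ may be computed from an independent sample, provided that A6 holds with probability tending to one.

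Part (ii) also justifies pooling after the test. For $\tau,\tau'\in[\tau_1+\epsilon,\tau_L-\epsilon]$ and any curve $x$,
$$
|\langle\beta(\cdot,\tau)-\beta(\cdot,\tau'),x\rangle|\le D(\epsilon)\|x\|_\infty .
$$
Hence the probability of accepting $H_0$ while this discrepancy exceeds $M\|x\|_\infty n^{-1/2}$ for some $x$ is asymptotically at most $\alpha'$, uniformly over $\mathcal P$.

**Theorem 2.** *Let $m\ge n^{1/2+\iota}$ for some $\iota>0$. Then both conclusions of Theorem 1 hold for test (5), with $T_0^{\rm o}$, $\mathcal P'$ and $D(0)$ in place of $T_3^{\rm c}$, $\mathcal P$ and $D(\epsilon)$.*

### 3.3. Optimality

Take $a\equiv1$. Let $\delta_\epsilon(n,m)$ be the infimum of the $\delta$ for which some test of $H_0$ against $D(\epsilon)\ge\delta$ has worst-case error probabilities over $\mathcal P$ summing to at most $1/2$. Define $\delta_0(n,m)$ in the same way with $D(0)$ and $\mathcal P'$.

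**Theorem 3.** *Let $A$ exceed a constant depending on $\tau_1$ and $\tau_L$.*

*(i) If $B_n$ is constant, there are $c,C>0$ such that, for all $n$ and $m$,*
$$
c\,(n^{-1/2}+e^{-Cm})\ \le\ \delta_\epsilon(n,m)\ \le\ C\,(n^{-1/2}+e^{-cm}).
$$
*The lower bound holds for every sequence $B_n$, and it also holds for $\delta_0$.*

*(ii) If $m\le n^{1/2-\iota}$ for some $\iota\in(0,1/2)$, then $\sqrt n\,\delta_0(n,m)\to\infty$.*

*(iii) If A5 is removed from the definition of $\mathcal P$, then $\delta_\epsilon(n,m)\ge c/\log n$ for all large $n$ and all $m$. This holds for a single bounded nonnegative covariate process, even if it is fully observed.*

The lower bound $e^{-Cm}$ uses rough curves, which $\mathcal P$ allows. We do not determine the constant in the exponent, or the exact number of measurements needed for unbounded curves.

## 4. Proofs

We prove the upper bounds along an arbitrary sequence of laws, weights $a$ and values of $m$, which gives uniformity.

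Write $B=B_n$. Conditioning each subject on $\|X\|_\infty\le B$ changes the law of the sample by at most $1/n$ in total variation. It preserves (1) and all the assumptions, except that the bound in A6 becomes $1/(2A)$ for large $n$. We therefore assume $\|X\|_\infty\le B$.

Constants $c,C$ depend only on the quantities listed in Theorem 1. We write $x\lesssim y$ for $x\le B^Cy$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Bounds on statistics are understood to hold with probability tending to one. Put $\eta=2^{-k/2}$. Until the last step of the proof of Theorem 1, we use only
$$
k\to\infty,\qquad \bar m\ge B^{C_0}k,\qquad \eta\le\bar m^{-4}. \tag{6}
$$
The constant $C_0$ is chosen last. In particular $B^C\bar m^{-c}\to0$ for each of the finitely many pairs $(c,C)$ that occur. In Theorem 1, (6) holds for large $n$ if $C_*=C_0+2$.

Write $Y=Q(U\mid X)$ with $U$ uniform and independent of $X$. Let $\mu=\mathrm EX$ and $q(u)=\mathrm E\,Q(u\mid X)$. By A3, for $u<u'$,
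$$
Q(u'\mid X)-Q(u\mid X)\ge\frac{u'-u}{A},\qquad \frac1A\le\frac{q(u')-q(u)}{u'-u}\le2A^2, \tag{7}
$$
where the second statement is for $u,u'\in\mathcal I$.

### 4.1. Proofs of the main results

**Proof of Proposition 1.** For $\tau<\tau'$, the continuous affine function $Q(\tau'\mid x)-Q(\tau\mid x)$ is nonnegative on the support of $X$. Evaluate it at $Mx$ with $x\ge0$ and let $M\to\infty$. This gives (i).

Let $G$ be the covariance function, which is continuous. By weak compactness, some probability measure $\pi_0$ minimizes $\iint G\,d\pi\,d\pi$. The minimum $e_0$ is positive, because the support contains the constants $0$ and $1$, so that $\int X\,d\pi_0$ is not degenerate. Perturbing $\pi_0$ toward a point mass gives $\int G(t,t')\,\pi_0(dt')\ge e_0$ for every $t$. By uniform continuity of $G$, a fine enough histogram approximation to $\pi_0$ serves as $a$. If $G\ge0$, then $\int G(t,t')\,dt'$ is continuous and positive, since $G(t,t)>0$. ∎

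**Proof of Theorem 1.** We first control the measurement noise, then analyze the two estimators, and finally combine the rules in (4).

*Step 1 (Measurement noise).* The following lemmas are proved in Section 4.2.

**Lemma 1.** *For $g\in\{\ell_\tau,\psi,w\}$ and $1\le l\le k+1$,*
$$
\frac{\|g^{(l)}\|_\infty+\|g^{(l+1)}\|_\infty}{l!}\le C^lk^{(l-1)/2}l^{-(l+1)/2}.
$$
*Moreover, $|w(y+x)-w(y)|\le Ck|x|\{w(y)+\eta\}$ whenever $|x|\le1/k$.*

**Lemma 2.** *For the same functions $g$ and all $\theta,\theta'\in\Theta$,*
$$
\big|\mathrm E[\widehat g(\theta)\mid X,Y]-g\{R(\theta)\}\big|\le2^{-k},\qquad \|\widehat g(\theta)-g\{R(\theta)\}\|_4\lesssim m^{-1/2},
$$
*and $|\widehat g(\theta)-\widehat g(\theta')|\le V\|\theta-\theta'\|$ for a variable $V$ with $\|V\|_4\lesssim1$. The last two bounds also hold for $\rho_\tau\{R_0(\theta)\}$ as an estimate of $\rho_\tau\{R(\theta)\}$.*

**Lemma 3.** *Let $L(\theta)$ be $\widehat\ell_\tau(\theta)$ or $\rho_\tau\{R_0(\theta)\}$. Fix $\theta^*\in\Theta$ and put $d(\theta)=\|R(\theta)-R(\theta^*)\|_2$. Suppose that*
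$$
\mathrm E\{L(\theta)-L(\theta^*)\}\ge B^{-C}d(\theta)^2-\chi\quad\text{on }\Theta,\qquad 0\le\chi\lesssim\bar m^{-1/4}.
$$
*Then the empirical minimizer satisfies $d^2\lesssim\chi+n^{-1/2}\bar m^{-c_0}$, where $c_0=\{1-1/(2s)\}/20$.*

Set $r^2=n^{-1/2}\bar m^{-c_0}+\eta$. Then $n^{-3/8}\le r\le2/\bar m$.

*Step 2 (Ordinary regression quantiles).* Let $\tau\in\{\tau_1+\gamma,\tau_L-\gamma\}$ and $\theta^*=(\beta_0(\tau),\beta(\cdot,\tau))$. Put $H=R(\theta^*)-R(\theta)$, which is a function of $X$ with $|H|\lesssim1$. By A3 and (7), the conditional density is at least $B^{-C}$ within distance $h$ of $Q(\tau\mid X)$. With $F$ the conditional distribution function, this gives
$$
\mathrm E[\rho_\tau\{R(\theta)\}-\rho_\tau\{R(\theta^*)\}\mid X]=\int_0^H[F\{Q(\tau\mid X)+u\mid X\}-\tau]\,du\ge B^{-C}H^2 .
$$

Given $X$, the error $R_0-R$ is centered, independent of $Y$, and has variance $\lesssim1/m$. Since $f\le A$, replacing $R$ by $R_0$ changes the expected loss by $\lesssim1/m$. Lemma 3 gives
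$$
d(\widetilde\theta_\tau)^2\lesssim m^{-1}+n^{-1/2}\bar m^{-c_0}. \tag{8}
$$

Given $(X,Y)$, the variables $\widehat S$ and $R_0$ are independent and unbiased for $S$ and $R$. Put $\lambda_1=\Lambda(\tau_L-\gamma)-\Lambda(\tau_1+\gamma)$. Then (8) and Chebyshev's inequality yield
$$
|\widehat\lambda_1^{\rm f}-\lambda_1|\le B^C\bar m^{-1/2}=B^C(k/\bar m)^{1/4}\omega\le\omega/2 . \tag{9}
$$

*Step 3 (The corrected contrast).* Fix $v\in\{2,3\}$, with levels $\tau_-=\tau_1+v\gamma$ and $\tau_+=\tau_L-v\gamma$. Put $\kappa=D\{(v-\frac12)\gamma\}$ and suppose in this step that $\kappa\le\bar m^{-1/5}$. Then $2B\kappa\le h$ for large $n$. Let $\beta_*$ be the slope at the midpoint of $\mathcal I$.

For $\tau\in\{\tau_-,\tau_+\}$ let $\mathcal N=[\tau-\gamma/2,\tau+\gamma/2]$. The integral $\int_{\mathcal N}\psi\{q(u)-z\}\,du$ is at least $\gamma/2$ at $z=q(\tau)-h$ and at most $\gamma/2$ at $z=q(\tau)+h$. Choose $c_\tau$ between these points so that it equals $\gamma/2$. For $u\in\mathcal N$ define
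$$
y(u)=q(u)-c_\tau,\qquad x(u)=\langle\beta(\cdot,u)-\beta_*,X-\mu\rangle,
$$
$$
\nu_\tau=\int_{\mathcal N}w\{y(u)\}\,du,\qquad \Pi_\tau(du)=\nu_\tau^{-1}w\{y(u)\}\,du .
$$
By (7), the range of $y$ covers $[-h,h]$ and $1/(2A^2)\le\nu_\tau\le A$. By A5,
$$
|x(u)|\le2B\|\beta(\cdot,u)-\beta_*\|_{L^1}\le2B\kappa .
$$

Define
$$
\lambda=\int\Lambda\,d\Pi_{\tau_+}-\int\Lambda\,d\Pi_{\tau_-},\qquad \bar D=\sum_{\tau=\tau_\pm}\int\|\beta(\cdot,u)-\beta_*\|_{L^1}\,\Pi_\tau(du).
$$
By monotonicity, $\bar D$ is the average of $\|\beta(\cdot,u')-\beta(\cdot,u)\|_{L^1}$ under $\Pi_{\tau_-}(du)\,\Pi_{\tau_+}(du')$. Together with (2), this gives
$$
\lambda\ge\bar D/(2A),\qquad D\{(v+\tfrac12)\gamma\}\le\bar D\le\kappa . \tag{10}
$$
Under $H_0$ we have $\lambda=\kappa=0$.

Take $\theta^*=(c_\tau-\langle\beta_*,\mu\rangle,\beta_*)$. Its intercept is at most $A+h+B\kappa$ in absolute value, so $\theta^*\in\Theta$. Let $R^*=R(\theta^*)$, which differs from $Y-Q(\tau\mid X)$ by at most $2h$.

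If $U\in\mathcal N$, then $R^*=y(U)+x(U)$. Otherwise $|Y-Q(\tau\mid X)|\ge4h$ by (7), so $\psi(R^*)=I(U>\tau)$ and $w(R^*)=0$. Hence
$$
\begin{aligned}
G_0&:=\mathrm E\{\psi(R^*)\mid X\}-1+\tau=\int_{\mathcal N}\{\psi(y+x)-\psi(y)\}\,du,\\
G_1&:=\mathrm E\{w(R^*)\mid X\}-\nu_\tau=\int_{\mathcal N}\{w(y+x)-w(y)\}\,du,\\
G_2&:=G_0-\nu_\tau\int x\,d\Pi_\tau=\int_{\mathcal N}\int_0^{x}\{w(y+z)-w(y)\}\,dz\,du .
\end{aligned}
$$
Let $\bar G_j$ be the supremum of $|G_j|$ over $X$ and both levels. Since $w$ and $w'$ are bounded,
$$
\bar G_0+\bar G_1\lesssim\kappa,\qquad\bar G_2\lesssim\kappa^2. \tag{11}
$$
If $2Bk\kappa\le1$, the second part of Lemma 1 gives the weighted bounds
$$
\bar G_0\lesssim\bar D+\eta,\qquad\bar G_1\lesssim k\bar D+\eta,\qquad\bar G_2\lesssim k\kappa\bar D+\eta . \tag{12}
$$

We next bound the error of $\widehat\theta_\tau$. For $|z|\le h$, $w(R^*-z)$ vanishes unless $|Y-Q(\tau\mid X)|\le4h$. By A3 and (7), its conditional mean is therefore at least $B^{-C}$. With $H=R^*-R(\theta)$, Taylor's formula gives
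$$
\mathrm E\{\ell_\tau(R^*-H)-\ell_\tau(R^*)\mid X\}\ge-G_0H+B^{-C}H^2 .
$$
By Lemma 2, Lemma 3 applies with $\chi\lesssim\bar G_0^2+\eta$. From now on take $H=R^*-R(\widehat\theta_\tau)$ and condition on the first half of the sample. Then
$$
\|H\|_2\lesssim\bar G_0+r . \tag{13}
$$

Let $Z^\dagger(\tau)$ be $Z^{\rm c}(\tau)$ with $\nu_\tau$ in place of $\widehat\nu_\tau$. Lemma 2 and a second-order expansion of $\psi$ give
$$
\mathrm E\{Z^\dagger(\tau)\mid X\}=c_\tau+\langle\beta_*,X-\mu\rangle+H+\frac{G_0-(\nu_\tau+G_1)H}{\nu_\tau}+O(H^2+\eta).
$$
The leading terms in $H$ cancel. Since $\widehat S$ and $Z^\dagger(\tau)$ are independent given $X$,
$$
\Big|\mathrm{Cov}\{\widehat S,Z^\dagger(\tau)\}-\int\Lambda\,d\Pi_\tau\Big|\lesssim\bar G_2+\bar G_1\|H\|_2+\|H\|_2^2+\eta .
$$

By Lemma 2, (13) and Chebyshev's inequality, $|\widehat\nu_\tau-\nu_\tau|\lesssim\bar G_1+\bar G_0+r$, which tends to zero. For the same reasons, the sample covariance of $\widehat S$ and $\widehat\psi(\widehat\theta_\tau)$ is $\lesssim\bar G_0+r$ in absolute value. The bias and the replacement of $\widehat\nu_\tau$ by $\nu_\tau$ thus contribute a total error $\mathcal R$ with
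$$
|\mathcal R|\lesssim\bar G_2+(\bar G_0+r)(\bar G_1+\bar G_0+r). \tag{14}
$$

It remains to treat the sampling fluctuation. The term $\langle\beta_*,X-\mu\rangle$ cancels in $Z^\dagger(\tau_+)-Z^\dagger(\tau_-)$. Also $\|H\|_4^2\lesssim\|H\|_2\lesssim\bar m^{-1/5}$. By Lemma 2, this difference is therefore within $o(1)$ in $L^4$ of
$$
Z^\circ=\text{constant}+\psi_+(U)/\nu_{\tau_+}-\psi_-(U)/\nu_{\tau_-}.
$$
Here $\psi_\pm(u)$ equals $\psi\{y(u)\}$ on the window around $\tau_\pm$ and $I(u>\tau_\pm)$ off it. Likewise $\|\widehat S-S\|_4\to0$.

The variable $Z^\circ$ is independent of $S$ and has bounded range. Its value for $U<\tau_1$ differs by $1/\nu_{\tau_-}$ from its value between the two windows, so its variance is bounded below. By A4 and A6, $\mathrm ES^4\le C$ and $\mathrm{Var}(S)\ge c$. Hence $\sigma^2=\mathrm{Var}(S)\mathrm{Var}(Z^\circ)$ lies between two positive constants that do not involve $B$. Lyapunov's theorem now gives
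$$
\widehat\lambda_v^{\rm c}=\lambda+\sigma n_2^{-1/2}\mathcal Z_n+\mathcal R,\qquad \mathcal Z_n\to N(0,1),\qquad T_v^{\rm c}=\frac{\sqrt{n_2}\,\widehat\lambda_v^{\rm c}}{\sigma\{1+o_p(1)\}} . \tag{15}
$$
Inserting (11) and (12) in (14), and using $\bar D\le\kappa$ and $\eta\le r^2$, we obtain
$$
|\mathcal R|\lesssim\kappa^2+r^2,\qquad\text{and}\qquad|\mathcal R|\lesssim k(\kappa+r)\bar D+r^2\ \text{ if }2Bk\kappa\le1 . \tag{16}
$$

*Step 4 (Size and power).* Note that $B^Cr^2+n^{-1/2}=o(\omega^2)$, since $\omega^2\ge1/\bar m$. Under $H_0$, (9), (15) and (16) show that the first two rules in (4) reject with probability tending to zero. For the $k$ of Section 2.2 we have $\eta\le1/n$, so $B^Cr^2=o(n^{-1/2})$. Part (i) follows from (15) with $v=3$.

For part (ii), pass to a subsequence on which one of three cases holds throughout.

(a) $D(\gamma)>4A\omega$. By (2), $\lambda_1>2\omega$, and the first rule rejects by (9).

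(b) $D(\gamma)\le4A\omega$ and $D(5\gamma/2)>B^{C_1}\omega^2$. Step 3 applies with $v=2$ and $\kappa\le4A\omega$. By (10), (15) and the first bound in (16),
$$
\widehat\lambda_2^{\rm c}\ge\{B^{C_1}/(2A)-B^C\}\,\omega^2 .
$$
Fix $C_1$ so large that the second rule rejects.

(c) $D(\gamma)\le4A\omega$ and $D(5\gamma/2)\le B^{C_1}\omega^2$. Step 3 applies with $v=3$, and (6) gives
$$
k(\kappa+r)\le B^{C_1}(k/\bar m)^{1/2}+2k/\bar m\le3B^{C_1-C_0/2}.
$$
For $C_0$ large, the second bound in (16) applies and gives $|\mathcal R|\le\bar D/(4A)+B^Cr^2$. By (10),
$$
\widehat\lambda_3^{\rm c}\ge D(\epsilon)/(4A)+\sigma n_2^{-1/2}\mathcal Z_n-B^Cr^2 . \tag{17}
$$
If $D(\epsilon)\ge Mn^{-1/2}$ with $M$ large, the third rule rejects with limiting probability at least $1-\alpha'$. ∎

**Proof of Theorem 2.** Let $\tau\in\{\tau_1,\tau_L\}$. By A7, the density is at least $B^{-C}$ within distance $B^{-C}$ of $Q(\tau\mid X)$ on both sides. Thus (8) holds at these levels. Let $H$ be the error of the fitted quantile function. Since $B=n^{o(1)}$, there is $c'\in(0,1/8)$, depending also on $\iota$, such that
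$$
\|H\|_2+m^{-1/2}\le r':=n^{-1/4-c'} .
$$

Write $D=D(0)$ and $\lambda=\Lambda(\tau_L)-\Lambda(\tau_1)\ge D/(2A)$. As in (9), $|\widehat\lambda_0^{\rm f}-\lambda|\le n^{-1/4}$. The first rule in (5) is therefore negligible under $H_0$, and it rejects if $D>4An^{-1/5}$. We may assume $D\le4An^{-1/5}$.

Put $u=\max(\sqrt D,n^{-1/4})$. Let $\Delta(X)$ be the increment of $Q(\cdot\mid X)$ over the subinterval of $\mathcal I$ of length $u$ that has $\tau$ as an endpoint. By (7), $\mathrm E\Delta$ is of exact order $u$, and by A5, $|\Delta-\mathrm E\Delta|\le2BD=o(u)$. By A7,
$$
u=f\{Q(\tau\mid X)\mid X\}\,\Delta+O(\Delta^2).
$$
The number $\nu_\tau=u/\mathrm E\Delta$ lies between positive constants, and it follows that
$$
|f\{Q(\tau\mid X)\mid X\}-\nu_\tau|\lesssim u+D/u\le2u .
$$

A7 also gives
$$
P\{R_0(\widetilde\theta_\tau)\le0\mid X\}=\tau+f\{Q(\tau\mid X)\mid X\}H+O(H^2+B^2/m),
$$
and, with Chebyshev's inequality, $|\widetilde\nu_\tau-\nu_\tau|\lesssim u$. The leading terms in $H$ cancel as in Step 3. The sample covariance of $\widehat S$ and the indicator is $\lesssim r'$ in absolute value. Hence the bias and the replacement of $\widetilde\nu_\tau$ by $\nu_\tau$ contribute at most
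$$
B^Cur'\le2B^Cn^{-c'}(D+n^{-1/2})=o(D+n^{-1/2}).
$$

After this replacement, $Z^{\rm o}(\tau_L)-Z^{\rm o}(\tau_1)$ is within $o(1)$ in $L^4$ of a constant plus
$$
I(U\le\tau_1)/\nu_{\tau_1}-I(U\le\tau_L)/\nu_{\tau_L}.
$$
This variable is bounded, is independent of $S$, and has variance bounded below. So (15) holds for $\widehat\lambda_0^{\rm o}$ and $T_0^{\rm o}$ with $\mathcal R=o(D+n^{-1/2})$, and both conclusions follow. ∎

**Proof of Theorem 3.** Let $\xi$ be uniform on $[0,1]$ and let $\zeta\sim N(0,1)$ be independent of the curve. Write $\Phi$ and $\varphi$ for the normal distribution function and density. For each lower bound we exhibit a null law and an alternative whose samples are at total variation distance less than $1/2$.

*Step 1 (Upper bound in (i)).* Since $D\le2A$, it suffices to treat sequences with $n,m\to\infty$. If $m\ge B^{C_*}\log n$, use Theorem 1 with $\alpha=\alpha'=1/5$. Otherwise take $k=\lfloor m/B^{C_*}\rfloor$, which satisfies (6), and replace the last rule of (4) by
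$$
\widehat\lambda_3^{\rm c}>M(n^{-1/2}+\eta).
$$
The analysis of the first two rules is unchanged. By (15)–(17), for a large constant $M$ both error probabilities are eventually below $1/4$ when $D(\epsilon)\ge8AM(n^{-1/2}+\eta)$. Finally, $\eta\le Ce^{-cm}$.

*Step 2 (Lower bound in (i)).* Take $X\equiv\xi$, and compare $Y=\zeta$ with $Y=(1+\delta\xi)\zeta$. The Kullback–Leibler divergence of the samples is at most $Cn\delta^2$, while $D(0)\ge D(\epsilon)\ge c\delta$. This gives the term $n^{-1/2}$.

For the other term take $e_j=0$ and
$$
X(t)=I\{(Kt+V_{\lceil Kt\rceil})\bmod1\le\xi\},
$$
where the $V_j$ are independent and uniform on $[0,1]$ and $K=4nm^2$. Then $S=\xi$ and $\mathrm{Cov}\{S,X(t)\}=1/12$. With probability at least $3/4$, no subject has two time points in the same cell of length $1/K$. On that event the measurements of a subject are i.i.d. Bernoulli$(\xi)$ given $\xi$ and the time points.

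Let $Y$ given $X$ have distribution function $F_0(\cdot\mid\xi)$ or $F_1(\cdot\mid\xi)$. The two laws of the data agree on the above event provided that
$$
\int_0^1\xi^l\{F_1(y\mid\xi)-F_0(y\mid\xi)\}\,d\xi=0\qquad(0\le l\le m,\ y\in\mathbb R). \tag{18}
$$

Let $z_0=1+\max_{\mathcal I}|\Phi^{-1}|$, $b=8z_0$ and $F_0(y\mid\xi)=\Phi(y-b\xi)$. Choose a smooth cutoff $\chi_0$ equal to one on $[-z_0,z_0]$ and zero outside $[-2z_0,2z_0]$. Put
$$
E(y,\xi)=\chi_0(y-b\xi)\Big\{\Phi\Big(\frac{y-b\xi}{1+\delta\xi}\Big)-\Phi(y-b\xi)\Big\},\qquad \mu_l(y)=\int_0^1\xi^lE(y,\xi)\,d\xi .
$$

For an interval $J$ with orthonormal Legendre polynomials $L_j$, define
$$
g_l^J=I_J\sum_{j\le m}\frac{L_j^{(l)}(0)}{l!}L_j .
$$
Then $\int\xi^{l'}g_l^J(\xi)\,d\xi=I(l=l')$ for $l,l'\le m$. For $J=[0,\frac14]$ and $J'=[\frac34,1]$ these functions are bounded by $e^{Cm}$, because the coefficients of $L_j$ grow at most exponentially in $j$. Let $\vartheta$ be smooth, zero for $y\le3z_0$ and one for $y\ge5z_0$. Set
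$$
F_1=F_0+E-\sum_{l=0}^m\mu_l(y)\big[\vartheta(y)g_l^J(\xi)+\{1-\vartheta(y)\}g_l^{J'}(\xi)\big].
$$
Then (18) holds.

The difference $F_1-F_0$ vanishes for $y\notin[-2z_0,10z_0]$, and its first two $y$-derivatives are at most $\delta e^{Cm}$. On that interval $\varphi(y-b\xi)\ge c$. For $\delta=e^{-C'm}$ with $C'$ large, $F_1$ is therefore a distribution function satisfying A3 and A7.

The sum over $l$ vanishes when $|y-b\xi|\le z_0$. Hence the quantiles of $F_1$ on $\mathcal I$ are
$$
\Phi^{-1}(\tau)+\{b+\delta\Phi^{-1}(\tau)\}\xi .
$$
This law belongs to $\mathcal P'$ and has $D(0)\ge D(\epsilon)\ge c\delta$.

*Step 3 (Part (ii)).* We may take $m=\lfloor n^{1/2-\iota}\rfloor$, since extra measurements can be ignored. Constants may now depend on $\iota$. Let $X\equiv\xi$ and $e_j\sim N(0,1)$. The pair $(Y,\bar W)$ is sufficient, and $\bar W\sim N(\xi,\sigma^2)$ given $\xi$, where now $\sigma=m^{-1/2}$.

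Fix an integer $p\ge1/\iota$. Choose a smooth function $\Gamma$ supported in $[-1,1]$ that is nondecreasing on $[-1,0]$ and satisfies
$$
\Gamma(0)=1,\qquad \int u^j\Gamma'(u)\,du=0\quad(0\le j<p).
$$
The moment conditions can be met by the choice of $\Gamma'$ on $(0,1)$. Put $z=\Phi^{-1}(\tau_L)$, $h_n=n^{-1/4+\iota/20}$ and $\delta=ch_n^2$. Compare $Y=\xi+\zeta$ with
$$
Y=\xi+\zeta+\delta\xi\,\Gamma\{(\zeta-z)/h_n\}.
$$
For small $c$ the last expression is increasing in $\zeta$, with first derivative $1+O(h_n)$ and second derivative bounded by one. The alternative therefore lies in $\mathcal P'$, and $D(0)=\delta=cn^{-1/2+\iota/10}$.

Write $\xi_0=y-z$. By a change of variables, the conditional densities of $Y$ given $\xi$ differ by
$$
-\frac{\delta}{h_n}\,\xi\,\varphi(y-\xi)\,\Gamma'\Big(\frac{\xi_0-\xi}{h_n}\Big)+O(h_n^2)\,I(|\xi-\xi_0|\le h_n). \tag{19}
$$
The second term contributes $O(h_n^5)$ to the chi-square divergence when $\xi$ is observed. By Jensen's inequality, it contributes no more when $\xi$ is integrated out.

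Multiply the first term by $\sigma^{-1}\varphi\{(\bar w-\xi)/\sigma\}$ and integrate over $\xi\in[0,1]$. The result vanishes unless $\xi_0\in[-h_n,1+h_n]$. With $x=(\bar w-\xi_0)/\sigma$, its absolute value is at most $C\delta\sigma^{-1}e^{-x^2/3}$, because $h_n\le\sigma$. If $\xi_0\in[h_n,1-h_n]$, a Taylor expansion around $\xi_0$ and the vanishing moments of $\Gamma'$ give the extra factor $(h_n/\sigma)^p$.

For $\xi_0\in[-h_n,1+h_n]$, the null density of $(Y,\bar W)$ is at least $c\,e^{-(|x|+2)^2/2}$. To see this, restrict $\xi$ to an interval of length $\sigma$ within $2\sigma$ of $\xi_0$. Since $(h_n/\sigma)^{2p}\le n^{-9/10}\le h_n$, the chi-square divergence for one subject is at most
$$
Ch_n^5+C\delta^2\sigma^{-1}\{h_n+(h_n/\sigma)^{2p}\}\le Ch_n^5/\sigma\le Cn^{-1-\iota/4}.
$$
The total variation distance between the samples tends to zero, while $\sqrt n\,\delta\to\infty$.

*Step 4 (Part (iii)).* With independent $\xi_j$ uniform on $[0,1]$, let
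$$
X(t)=\xi_0+\sum_{j\ge1}2^{-j-1}\xi_j\{1+\cos(2\pi jt)\}.
$$
Then $0\le X\le2$ and $\mathrm{Cov}\{S,X(t)\}\ge1/12$. Take $j=\lceil\log_2n\rceil$ and $b_1(t)=j^{-1}\cos(2\pi jt)$. Compare $Y=\zeta$ with $Y=(1+\langle b_1,X\rangle)\zeta$. All assumptions except A5 hold, and $D(\epsilon)\ge c/j$. Since $0\le\langle b_1,X\rangle\le1/n$, the Kullback–Leibler divergence of the fully observed samples is $O(1/n)$. ∎

### 4.2. Proofs of lemmas

**Proof of Lemma 1.** After rescaling by the constant $h/2$, we may write $p_k(u)=c_k(1-u^2)_+^k$, where $c_k\le\sqrt k$. Let $1\le l\le k$, $|u|\le1$ and $\varrho=(l/k)^{1/2}$. For complex $z$ with $|z-u|=\varrho$,
$$
|1-z^2|\le1-u^2+2|u|\varrho+\varrho^2\le1-u^2/2+3\varrho^2 .
$$
Cauchy's inequality gives
$$
|p_k^{(l)}(u)|\le\sqrt k\;l!\,(k/l)^{l/2}e^{3l-ku^2/2}.
$$
The derivatives of order below $k$ vanish at $\pm1$. The weak derivatives therefore satisfy $\|p_k^{(l)}\|_{L^1}\le C^l(kl)^{l/2}$.

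Each $g$ has the form $g_0*p_k$ with $g_0'$ and $g_0''$ bounded. Hence, for $1\le l\le k+1$,
$$
\|g^{(l)}\|_\infty+\|g^{(l+1)}\|_\infty\le C\|p_k^{(l-1)}\|_{L^1}\le C^l(kl)^{(l-1)/2}.
$$
Dividing by $l!\ge(l/e)^l$ proves the first claim.

For the second, consider separately $1-u^2\ge1/2$ and $1-u^2<1/2$. This gives $|p_k'|\le4kp_k+4k^{3/2}2^{-k}$. Undoing the rescaling and convolving with $w_0$ gives $|w'|\le Ck(w+\eta)$. Thus $\log(w+\eta)$ is $Ck$-Lipschitz, which implies the claim. ∎

**Proof of Lemma 2.** We argue conditionally on $(X,Y)$. Let $\Xi_J=\sup_\theta|R_J(\theta)-R(\theta)|$. The process inside the supremum is linear in $b$. Its increments are centered and sub-Gaussian with scale $CB|J|^{-1/2}\|b-b'\|_\infty$. The logarithm of the $u$-covering number of $\mathcal B$ in the supremum norm is at most $Cu^{-1/s}$ [19, Theorem 2.7.1]. Since $s>1/2$, the entropy integral converges, and chaining [19, Corollary 2.2.5] gives
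$$
\|\Xi_J\|_p\le CB(p/|J|)^{1/2}\qquad(p\ge1).
$$

Fix $l$, and let $\Xi_0,\Xi_1,\dots,\Xi_l$ correspond to $J_0,J_{l1},\dots,J_{ll}$. These variables are independent, and $\|\Xi_0\|_{8l}$ and $\|\Xi_j\|_8$ are at most $CB(l/m)^{1/2}$. Expanding the product shows that any $l'\le l$ of the factors $\Xi_j+\Xi_0$ have a product whose $L^8$ norm is at most $\{CB(l/m)^{1/2}\}^{l'}$.

Put $\varrho=CB(k/m)^{1/2}$ with $C$ large. By (6), $\varrho\le1/2$. By Lemma 1, term $l\ge1$ of (3) has $L^8$ norm at most $k^{-1/2}\varrho^l$. Term $0$ differs from $g(R)$ by at most $C\Xi_0$. Summing gives the bound $\lesssim m^{-1/2}$.

Given also the measurements in $J_0$, the mean of (3) is the Taylor polynomial of $g$ of degree $k$ around $R_0$, evaluated at $R$. The bias is therefore at most
$$
\frac{\|g^{(k+1)}\|_\infty}{(k+1)!}\,\mathrm E\,\Xi_0^{k+1}\le\varrho^{k+1}\le2^{-k}.
$$

Finally, differentiate (3) along the segment from $\theta$ to $\theta'$, which lies in $\Theta$. The derivative of $R_J$ is at most $\|\theta-\theta'\|$ times $1+|J|^{-1}\sum_{j\in J}|W_j|$, and this factor has $L^8$ norm at most $CB$. By the product rule, Lemma 1 and Hölder's inequality, term $l\ge1$ has a Lipschitz constant with $L^4$ norm at most $CB\varrho^{l-1}$. Term $0$ contributes at most $CB$. Summing gives $V$. The claims for $\rho_\tau(R_0)$ follow in the same way from the $1$-Lipschitz property of $\rho_\tau$. ∎

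**Proof of Lemma 3.** We use the following maximal inequality [18, Lemma 19.34]. Suppose that a class $\mathcal F$ has envelope $V_0$, that all its members have $L^2$ norm below $z$, and that its $L^2$ bracketing numbers are $N(u)$. Put $a_z=z/\{1+\log N(z)\}^{1/2}$. Then the empirical process of $n$ observations satisfies
$$
\mathrm E\|\mathbb G_n\|_{\mathcal F}\le C\int_0^z\{1+\log N(u)\}^{1/2}du+C\sqrt n\,\mathrm E\{V_0I(V_0>\sqrt n\,a_z)\}.
$$
For a class with no restriction on the norms, the integral alone, taken up to $\|V_0\|_2$, is a bound [18, Corollary 19.35].

Apply this to the functions $L(\theta)-L(\theta^*)$. By the Lipschitz bound in Lemma 2, $\log N(u)\lesssim u^{-1/s}$ and $\|V_0\|_4\lesssim1$. The expected supremum over $\Theta$ is thus $\lesssim1$. Over the functions of norm below $z\le1$, it is
$$
\lesssim z^{1-1/(2s)}+n^{-1}z^{-6}.
$$

The empirical loss at the minimizer is at most its value at $\theta^*$. The global bound and Markov's inequality therefore give $d^2\lesssim\chi+n^{-1/4}\lesssim\bar m^{-1/4}$. By Lemma 2,
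$$
\|L(\theta)-L(\theta^*)\|_2\lesssim d(\theta)+m^{-1/2}.
$$
The minimizer thus belongs, with probability tending to one, to the subclass with $z=\bar m^{-1/10}$. On this subclass the expected supremum is $\lesssim\bar m^{-2c_0}$, so the supremum is at most $\bar m^{-c_0}$ with probability tending to one. Comparing the empirical losses once more gives $d^2\lesssim\chi+n^{-1/2}\bar m^{-c_0}$. ∎
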